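# Order-Optimal Online Demand Response under an Apparent Power Constraint without the No-Bottleneck Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** A microgrid operator must accept or reject inelastic power demands on arrival while keeping the apparent power within a known, time-varying capacity. Suppose that demands last at most $T$ slots, their utility densities differ by a factor of at most $R$, and their phases differ by at most $\theta\le\pi/2$. Karapetyan, Khonji, Chau and Elbassioni obtained the competitive ratio $\Omega(\cos\frac\theta2/\log(1+TR))$ under the no-bottleneck assumption (NBA), which requires every demand to fit within the smallest capacity. We remove this assumption. For demands arriving in order of their starting times, we show that the optimal randomized ratio is $\Theta(1/\min\{\log(2TR\Gamma),\,T\log(2R)\})$. Here $\Gamma$ measures how tightly a demand may fill its own bottleneck, and $T,R,\Gamma$ are known in advance. One may take $\Gamma=1$ under NBA and $\Gamma=C_{\max}/C_{\min}$ in general. For arbitrary arrival orders, we lose at most a further factor $O(\log\log 4\Gamma)$.

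**Keywords:** Demand response, inelastic demands, apparent power, no-bottleneck assumption, competitive analysis.

## I. Introduction

The capacity of an islanded microgrid (MG) fed by renewable sources can vary widely over a day. A load that is easily served at noon may exceed the entire supply at night. A demand response (DR) scheme should be able to admit such a load when power is plentiful.

The online algorithm of Karapetyan et al. [1] does not cover this situation. Its guarantee requires NBA, which a single slot of low generation can violate. One could split the demands into magnitude classes and serve a random class, but this multiplies the logarithmic loss by the number of classes.

This paper determines the cost of dropping NBA up to a constant factor, for phase spread at most $\pi/2$ and arrivals in order of starting time. The cost is at most an *additive* term $O(\log\Gamma)$ in the inverse competitive ratio, and our overall bound is optimal for all values of $T$, $R$ and $\Gamma$. For example, if each demand uses at most 99% of the capacity during its own interval, the guarantee of [1] holds up to a constant for every capacity profile.

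The difficulty lies in the large demands, whose conflicts form a rectangle intersection graph once NBA is dropped. We select among these rectangles with prices that spread along a search tree of the time slots. The history of the prices then lets us color the selected rectangles online with logarithmically many colors.

## II. Related Work

### A. Online Algorithms

Admission control by exponential prices is due to Awerbuch, Azar and Plotkin [2]. For online knapsack with departures, Sun et al. [3] obtained order-optimal logarithmic ratios, and Amidu et al. [4] gave primal-dual algorithms. Both works require items that are small relative to a fixed capacity.

We follow the scheme of Leonardi et al. [5], in which a deterministic filter precedes a random selection. We use the interval coloring algorithms of [6], [7] as subroutines. Epstein et al. [8] and Jahanjou et al. [9] study online coloring with nonuniform capacities, where all requests must be served in few rounds. That problem has no constant-competitive algorithm without NBA [8], so it offers no lossless black box here. Our coloring relies on the utilities as well as the geometry.

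### B. Power Allocation and Unsplittable Flow

Offline allocation of complex-valued demands was studied in [10], [11]. The closest work to ours is [1], which was developed further for islanded MGs in [12].

For real demands, the offline problem is unsplittable flow on a path. Bonsma et al. [13] gave the first constant-factor approximation without NBA. We borrow their grouping by bottleneck and their representation of large demands as rectangles. Our hard instances adapt the staircase of Chakrabarti et al. [14] and the nested intervals of Awerbuch et al. [15].

## III. Model and Problem Formulation

### A. Customer and Load Model

The horizon is $\mathcal T=\{1,\dots,m\}$, and the capacities $C_t>0$ are known in advance. Customer $k$ has a demand $S_k\in\mathbb C$, a utility $u_k>0$, and an interval $T_k\subseteq\mathcal T$ with first slot $s_k$. All demands lie in a sector of angle $\theta<\pi$. Write
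$$d_k=|S_k|,\qquad b_k=\min_{t\in T_k}C_t,\qquad u(F)=\sum_{k\in F}u_k .$$
The *bottleneck slot* of $k$ is the first slot of $T_k$ with capacity $b_k$. Logarithms are to base 2.

### B. Optimization under Generation Capacity Constraint

The problem is
$$(\mathrm{CSP_C})\qquad \max_{x\in\{0,1\}^n}\ \sum_k u_kx_k\quad\text{subject to}\quad \Big|\sum_{k:\,t\in T_k}S_kx_k\Big|\le C_t\quad\forall t\in\mathcal T .$$
Projection onto the bisector of the sector shows that every feasible set $F$ satisfies
$$\sum_{k\in F:\,t\in T_k}d_k\le C_t\sec\tfrac\theta2 . \tag{1}$$

If $\theta\le\pi/2$, all inner products of demands are nonnegative, so subsets of feasible sets are feasible. A demand with $d_k>b_k$ can then never be served, and we discard it. For $\theta>\pi/2$, which occurs only in Theorem 3(b), we assume $d_k\le b_k$.

### C. Competitive Ratio

Each $x_k$ is fixed irrevocably when customer $k$ arrives, and $n$ is unknown. The output must be feasible for every outcome of the random choices. The competitive ratio $\mathtt{CR}$ is the infimum of $\mathbb E[\mathrm{ALG}]/\mathrm{OPT}$ over inputs fixed in advance.

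Arrivals are *chronological* if $s_1\le s_2\le\cdots$. This is the real-time setting in which service starts on arrival. It also underlies the rounding analysis of [1, Lemma 5], which tests conflicts at the arrival slot only. Section V treats other orders.

As in [1], the algorithm knows bounds $a^{\min}\le d_k/u_k\le a^{\max}$ and $|T_k|\le T$. Put $R=a^{\max}/a^{\min}$. The algorithm also knows a number $\Gamma\ge1$ such that
$$d_k\le\Gamma\,\max\{C_{\min},\ b_k-d_k\}\qquad\text{for all }k. \tag{2}$$
This excludes no instance, because $\Gamma=C_{\max}/C_{\min}$ always works. Under NBA, that is, $d_k\le C_{\min}$ for all $k$, one may take $\Gamma=1$. If $d_k\le(1-\varepsilon)b_k$ for all $k$, one may take $\Gamma=1/\varepsilon$.

We rescale so that $C_{\min}=1$ and $d_k\le u_k\le Rd_k$.

## IV. Competitive Online Algorithm

Algorithm $\mathtt{Online}$ deterministically *retains* some demands and colors them so that each color class is feasible. It serves one color, drawn at random in advance.

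### A. Subroutines

The *load* of a family of intervals with sizes is the largest total size covering one point. Sizes are 1 unless specified. A coloring must give every color load at most 1.

- $\mathtt{FF}$ assigns the first color in which the new interval fits.
- $\mathtt{KT}$ is the Kierstead–Trotter algorithm for intervals of size 1 [6].
- $\mathtt{Filter}$ receives intervals $J_k$ of at most $N$ slots, with sizes $\xi_k\in(0,1]$ and utilities $u_k\in[\mu\xi_k,Q\mu\xi_k]$. If $z_t$ is the total size retained so far at slot $t$, the price of $t$ is $\mu(2^{z_t}-1)/N$. Request $k$ is retained if $u_k$ is at least $\xi_k$ times the total price of $J_k$.

### B. Rectangles and Search Trees

The *level* of slot $t$ is $L(t)=\lfloor\log C_t\rfloor$, and that of demand $k$ is $\beta_k=\lfloor\log b_k\rfloor$. Demand $k$ is *small* if $d_k\le2^{\beta_k-2}$ and *large* otherwise. For a large demand, define
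$$g_k=\max\{1,b_k-d_k\},\qquad \ell_k=\max\{0,\lfloor\log g_k\rfloor-1\},\qquad B_k=T_k\times[\ell_k,\beta_k].$$
We have $g_k\le b_k$ and $g_k<2^{\ell_k+2}$, while (2) gives $b_k\le2\Gamma g_k$. Hence
$$0\le\beta_k-\ell_k<H\triangleq\lceil\log\Gamma\rceil+3 .$$

Assign $k$ to the *block* $(i,q)=(\lfloor s_k/T\rfloor,\lfloor\ell_k/H\rfloor)$. The rectangles of this block lie in $W\times[qH,(q+2)H)$, where $W=\mathcal T\cap[iT,(i+2)T)$. Blocks are processed independently, so fix one. Let $L'(t)$ be $L(t)$ truncated to the range $[qH-1,(q+2)H]$.

Build a binary search tree on $W$ as follows. Among the slots minimizing $L'$ in the current interval, take the last one at or before the midpoint and the first one after it. If both exist, the first is the root and the second is its right child. Otherwise the one that exists is the root. Recurse on the remaining intervals, of which there are at most three. By construction, $L'$ is nondecreasing along every path from the root.

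Write $\operatorname{dep}$ for depth and $\operatorname{dist}$ for tree distance. Depths lie in $\{0,\dots,D-1\}$, where $D=2(\lceil\log 2T\rceil+2H+2)$ by Lemma 4. Every node counts as its own ancestor. The subtree of a node $w$ is an interval of slots, denoted $\operatorname{span}(w)$.

The *anchor* $w_k$ is the slot of least depth in $T_k$. Thus $T_k\subseteq\operatorname{span}(w_k)$ and $L'(w_k)=\beta_k$. Define
$$I_k=\{\operatorname{dep}(w):\ w\text{ is an ancestor of }w_k,\ L'(w)\ge\ell_k\},\qquad P_k=T_k\times I_k .$$
The set $I_k$ is an integer interval ending at $\operatorname{dep}(w_k)$. Its cardinality $h_k$ is the *height* of $k$.

### C. Prices and Radii

On $W\times\{0,\dots,D-1\}$, use the metric
$$\rho\big((t,y),(t',y')\big)=2\operatorname{dist}(t,t')+|y-y'|,$$
and write $\bar w=(w,\operatorname{dep}(w))$. Each point $z$ has a price $p(z)$, initially zero. Demand $k$ is retained if $u_k\ge\sum_{z\in P_k}p(z)$. In that case all prices are updated simultaneously:
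$$p(z)\leftarrow p(z)+u_k2^{-\rho(z,\bar w_k)}+\sum_{z'\in P_k}p(z')\,2^{-\rho(z,z')}. \tag{3}$$

Let $\lambda_k=\log u_k$. Let $A(w)$ be the value of $\log p(\bar w)$ after exactly the demands starting before $\operatorname{span}(w)$ have been processed, with $\log0=-\infty$. Under chronological arrivals, $A(w)$ is known for every ancestor $w$ of $w_k$ when $k$ arrives.

The *radius* $r_k$ of a retained demand is the least $r\ge1$ such that $w_k$ has an ancestor $w$ at distance $r-1$ with
$$\lambda_k\le A(w)+7r. \tag{4}$$
If there is none, then $r_k=\infty$ and $k$ is *free*. Otherwise its *scale* is the power of two $\sigma$ with $\sigma\le\max\{r_k,h_k\}<2\sigma$. The demand is then *short* if $h_k<\sigma$ and *tall* if $h_k\ge\sigma$.

A *$\sigma$-cell of index $j$* is a connected component of the nodes with depth in $[j\sigma,(j+1)\sigma)$. The cell of a demand of scale $\sigma$ is the $\sigma$-cell containing its anchor.

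### D. The Algorithm and Its Guarantee

Retained demands are divided into groups, and each group runs its own copy of a coloring rule. A color is a pair consisting of a palette name and the number returned by that rule.

| Kind | One group for each | Rule | Palette name |
|---|---|---|---|
| small | level | $\mathtt{FF}$ on $T_k$, size $d_k/2^{\beta_k-1}$ | kind |
| free | block | $\mathtt{KT}$ on $I_k$ | kind, parities of $(i,q)$ |
| short | block, scale, cell | $\mathtt{KT}$ on $I_k$ | kind, parities of $(i,q)$, $\sigma$, $j\bmod3$ |
| tall | block, scale, cell | $\mathtt{FF}$ on $T_k$ | kind, parities of $(i,q)$, $\sigma$, $j\bmod3$ |

The appendix bounds the size of each palette in terms of $T,R,\Gamma$. The set $\mathcal K$ of all colors can therefore be fixed beforehand.

> **Algorithm 1: $\mathtt{Online}$**
>
> *Initialization:* draw $\tau$ uniformly from $\mathcal K$.
>
> *On the arrival of customer $k$:*
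> 1. If $k$ is small, pass $T_k$ with size $d_k/2^{\beta_k-1}$ to the copy of $\mathtt{Filter}$ for level $\beta_k$. This copy uses $N=T$, $\mu=2^{\beta_k-1}$ and $Q=R$.
> 2. If $k$ is large, apply the price test of its block. If it is retained, apply (3) and compute $r_k$.
> 3. If $k$ is retained, color it according to the table.
> 4. Set $x_k=1$ exactly when $k$ is retained and has color $\tau$.

When $T\log(2R)<\log(2TR\Gamma)$, large demands are instead handled by a simpler rule, given at the end of the proof of Theorem 1. Define
$$\Lambda\triangleq\min\{\log(2TR\Gamma),\ T\log(2R)\}.$$

**Theorem 1.** *For chronological arrivals and $\theta\le\pi/2$, with or without NBA, $\mathtt{Online}$ always returns a feasible solution of $\mathrm{CSP_C}$, and*
$$\mathtt{CR}(\mathtt{Online})=\Omega(1/\Lambda).$$

**Theorem 2.** *For every integer $T\ge1$ and all $R,\Gamma\ge1$, every randomized online algorithm has competitive ratio $O(1/\Lambda)$, even for chronological arrivals and $\theta=0$.*

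The constants in both theorems are absolute. The proofs appear in the appendix.

## V. Advance Reservations and Wider Phase Angles

If customers may book in advance, arrivals need not be chronological. A simpler treatment of the large demands covers this case. It also extends the bound of [1] to all $\theta<\pi$, where the factor $\cos\frac\theta2$ turns out to be necessary.

**Theorem 3.** *Let the arrival order be arbitrary.*

*(a) For $\theta\le\pi/2$, there is an algorithm with competitive ratio*
$$\Omega\left(\frac1{\log(2TR)\log\log(4\Gamma)+\log\Gamma}\right).$$

*(b) Fix $\Gamma$ and suppose $d_k\le b_k$ for all $k$. For every $\theta<\pi$, the optimal competitive ratio is $\Theta(\cos\frac\theta2/\log(2TR))$, with constants depending only on $\Gamma$. The impossibility bound holds even under NBA with chronological arrivals.*

## VI. Conclusion

For chronological arrivals and $\theta\le\pi/2$, the optimal competitive ratio of $\mathrm{CSP_C}$ without NBA is $\Theta(1/\Lambda)$. We have not optimized the constants or evaluated the algorithm empirically. It remains open whether the factor $\log\log(4\Gamma)$ is needed for arbitrary arrival orders.

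## Appendix

### A. Interval Coloring

We use the following facts for intervals of load at most $\omega$, where $\omega\ge1$. Colors are numbered in order of first use.

- **(C1)** For sizes 1 and any arrival order, $\mathtt{KT}$ uses at most $3\omega$ colors [6].
- **(C2)** If intervals arrive in order of left endpoints, $\mathtt{FF}$ uses at most $\omega$ colors for sizes 1, and at most $2\omega+1$ colors for sizes at most $1/2$. Indeed, a color is unavailable only if the new interval does not fit at its first slot.
- **(C3)** For arbitrary sizes and order, a deterministic online algorithm uses at most a constant times the optimal number of colors [7]. By (C2), this is $O(\omega)$ for sizes at most $1/2$.

### B. Pricing Schemes

**Lemma 1.** *In any arrival order, the set $F$ retained by $\mathtt{Filter}$ has load at most $1+\log(1+NQ)$. Every set of requests of load at most $\kappa$ has utility at most $(1+2\kappa)u(F)$.*

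*Proof.* The argument is the standard one of [2]. When $k$ is retained, each price on $J_k$ is at most $Q\mu$. Thus $z_t\le\log(1+NQ)$ on $J_k$ just before $k$ is added, which gives the load bound.

Since $2^{\xi_k}-1\le\xi_k$, retaining $k$ raises the total price by at most $\xi_k(\text{price of }J_k+\mu)\le2u_k$. The final total price is therefore at most $2u(F)$. A rejected request has utility below $\xi_k$ times the final price of $J_k$. So the rejected members of a set of load at most $\kappa$ have total utility at most $2\kappa u(F)$. ∎

**Lemma 2.** *Let $F$ be the set retained in a block. If the rectangles $P_k$ of a set of demands in this block cover each point at most $\kappa$ times, that set has utility at most $(1+15\kappa)u(F)$. Moreover:*

- **(A1)** *Prices never decrease, and $p(z')\ge2^{-\rho(z,z')}p(z)$ always holds.*
- **(A2)** *Retaining $k$ at least doubles each price in $P_k$ and makes $p(\bar w_k)\ge u_k$.*
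- **(A3)** *If $w$ is an ancestor of $w'$, then $A(w')\ge A(w)-3\operatorname{dist}(w,w')$.*
- **(A4)** *If $k\in F$, then $\lambda_k\ge A(w_k)$.*
- **(A5)** *If $k\in F$ starts before $\operatorname{span}(w)$, then $A(w)\ge\lambda_k-3\operatorname{dist}(w_k,w)$.*

*Proof.* At most $3\cdot2^{i-1}$ nodes are at distance $i\ge1$ from a given node. Hence, for every $z'$,
$$\sum_z2^{-\rho(z,z')}\le3\Big(1+\sum_{i\ge1}3\cdot2^{i-1}4^{-i}\Big)=\tfrac{15}2 .$$
By the price test, update (3) raises the total price by at most $15u_k$. A rejected demand has utility below the final price of its rectangle. Summing over the given set proves the utility bound.

The function $p$ is a nonnegative combination of functions $2^{-\rho(\cdot,z')}$, so (A1) follows from the triangle inequality. Property (A2) is immediate from (3), and (A4) follows from the price test because $\bar w_k\in P_k$.

Finally, $\rho(\bar w,\bar w')\le3\operatorname{dist}(w,w')$. With (A1) and (A2), this gives (A5). It also gives (A3), since the span of a descendant starts no earlier than that of its ancestor. ∎

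### C. Proof of Theorem 1

*Proof.* Let $F^*$ be an optimal solution and $F$ the retained set. Neither $F$ nor its coloring depends on $\tau$, so the expected utility is $u(F)/|\mathcal K|$. It suffices to show that every color class is feasible, that $u(F^*)=O(u(F))$, and that $|\mathcal K|=O(\Lambda)$. We use Lemmas 3–7, proved below.

**Small demands.** In one color, the demands of level $i$ have total magnitude at most $2^{i-1}$ at any slot. Only levels $i\le L(t)$ occur at slot $t$, so the total magnitude there is at most $2^{L(t)}\le C_t$.

By (B1) of Lemma 3, the small demands of $F^*$ of any one level have load at most $8\sec\frac\theta2\le12$. By Lemma 1, their utility is at most 25 times that retained at this level. Lemma 1 and (C2) bound the palette size by $O(\log2TR)=O(\Lambda)$.

**Large demands: feasibility.** By (B2), it suffices to show that two demands of the same color have disjoint rectangles $B_k$. Distinct blocks with equal parities occupy disjoint regions, so consider two demands in one block. By Lemma 4, it is enough that their rectangles $P_k$ be disjoint.

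Within a group, the coloring rule guarantees this. Otherwise the demands have the same scale $\sigma$ and lie in different cells whose indices agree modulo 3. If they share a slot, one anchor is an ancestor of the other. The cell indices must then differ, so the anchor depths differ by more than $2\sigma$. Both heights are below $2\sigma$, so the intervals $I_k$ are disjoint.

**Large demands: utility.** By (B3) and Lemma 4, the rectangles $P_k$ of $F^*$ in one block cover each point at most 92 times. Apply Lemma 2 and sum over the blocks.

**Large demands: colors.** The utilities in block $(i,q)$ lie between $2^{qH-2}$ and $R2^{(q+2)H}$. Their logarithms thus lie in an interval of length
$$V_0\triangleq\log R+2H+2 .$$
Every scale is a power of two not exceeding $D$. By Lemma 7, (C1) and (C2), the number of colors is at most
$$4\Big(3(7V_0+25D)+3\sum_\sigma(3\cdot186+51)\sigma\Big)=O(V_0+D)=O(\log2TR\Gamma).$$

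**The case $T\log(2R)<\log(2TR\Gamma)$.** Here we group the large demands by their bottleneck slot $t$. The utilities in this group lie in $[2^{L(t)-2},R2^{L(t)+1}]$. Run $\mathtt{Filter}$ on the group with $J_k=\{t\}$, sizes 1, $N=1$ and $Q=8R$. It retains $O(\log2R)$ demands, and we give them distinct colors.

By (1), $F^*$ has at most $8\sec\frac\theta2\le12$ members in the group, so a constant fraction of their utility is retained. Groups whose slots are congruent modulo $2T$ share a palette, since demands from two such groups have disjoint intervals. This uses $O(T\log2R)$ colors. ∎

**Lemma 3.** *Let $F^*$ be feasible.*

- **(B1)** *The demands of level $i$ in $F^*$ have total magnitude at most $2^{i+2}\sec\frac\theta2$ at any slot.*
- **(B2)** *Any set of large demands with pairwise disjoint rectangles $B_k$ is feasible.*
- **(B3)** *The rectangles $B_k$ of the large demands in $F^*$ cover each integer point at most $16H\sec\frac\theta2$ times. If $\theta\le\pi/2$, they cover it at most 92 times.*

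*Proof.* (B1) A demand of level $i$ covering $t$ also covers the nearest slot of level $i$ at or before $t$, or the nearest one after $t$. Apply (1) to these two slots.

(B2) Among the demands covering $t$, let $k$ have the highest level. If $\ell_k=0$, it is the only one, and $d_k\le C_t$. Otherwise $g_k\ge2^{\ell_k+1}>1$, so $g_k=b_k-d_k$. The other demands have distinct levels below $\ell_k$. Their total magnitude is therefore below $2^{\ell_k+1}\le b_k-d_k\le C_t-d_k$.

(B3) The demands whose rectangles contain $(t,y)$ have levels in $[y,y+H)$. By (B1), each level contributes at most $16\sec\frac\theta2$ of them.

Now let $\theta\le\pi/2$. Split these demands into four classes, according to the half of the sector containing $S_k$ and whether the bottleneck slot is after $t$. In a class of size $N\ge1$, choose $k$ with bottleneck slot nearest to $t$. All members cover that slot, and the class is feasible. Projecting their sum onto the direction of $S_k$ gives
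$$\frac{(N-1)2^{y-2}}{\sqrt2}\le b_k-d_k<2^{\ell_k+2}\le2^{y+2}.$$
Hence $N\le23$. ∎

**Lemma 4.** *Each path from the root of a block's tree has at most $D$ nodes. Within the block, if $B_j$ meets $B_k$, then $P_j$ meets $P_k$. Conversely, if a family of rectangles $P_k$ has a common point, the corresponding rectangles $B_k$ have a common integer point.*

*Proof.* One round of the construction adds at most two nodes to a path. Each remaining interval either has at most half as many slots or has a larger minimum of $L'$. Since $|W|\le2T$ and $L'$ takes at most $2H+2$ values, the depth bound follows.

If $B_j$ meets $B_k$, both anchors are ancestors of a common slot. Say $w_j$ is an ancestor of $w_k$. Since $L'(w_j)=\beta_j\ge\ell_k$, we have $\operatorname{dep}(w_j)\in I_j\cap I_k$.

Conversely, suppose $(t,y)\in P_k$, and let $w$ be the ancestor of $t$ at depth $y$. It is an ancestor of $w_k$ with $\ell_k\le L'(w)\le\beta_k$. Thus $B_k$ contains $(t,L'(w))$, a point that does not depend on $k$. ∎

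The next three lemmas concern retained demands in one block. A set of demands has *spread* at most $V$ if its values $\lambda_k$ lie in an interval of length $V$.

**Lemma 5.** *Let $X$ be a connected set of nodes, $y$ a depth, and $\eta\ge0$. Let $G$ be a set of retained demands of spread at most $V$. Suppose every $k\in G$ has $w_k\in X$, $y\in I_k$ and $\operatorname{dep}(w_k)-y\le\eta$. Then $|G|\le V+\eta+6|X|$.*

*Proof.* List $G$ in arrival order as $k_1,\dots,k_N$. We may assume $N\ge2$. Let $t_i$ be the first slot of $X$ at or after $s_{k_i}$. Then $s_{k_i}\le t_i\le w_{k_i}$, so $(t_i,y)\in P_{k_i}$.

Chronological arrival gives $t_1\le\dots\le t_N$. Every span is an interval, so this sequence enters and leaves each span at most once. Each edge of $X$ is therefore crossed at most twice, and
$$\sum_{i<N}\operatorname{dist}(t_i,t_{i+1})\le2(|X|-1).$$

We follow the price along this sequence using (A1) and (A2). After $k_1$ is retained,
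$$p(t_1,y)\ge u_{k_1}2^{-\eta-2(|X|-1)}.$$
Moving from $t_i$ to $t_{i+1}$ loses a factor of at most $4^{\operatorname{dist}(t_i,t_{i+1})}$. Each of $k_2,\dots,k_{N-1}$ at least doubles the price at its own point. The price test for $k_N$ thus yields
$$u_{k_N}\ge u_{k_1}\,2^{\,N-2-\eta-6(|X|-1)}.$$
The claim follows from $u_{k_N}\le2^Vu_{k_1}$. ∎

**Lemma 6.** *Let $o$ be a node, $\sigma$ a positive integer, and $G$ a nonempty set of retained demands of spread at most $V$. Suppose that each $k\in G$ has $r_k\ge\sigma$, and that $w_k$ is a descendant of $o$ at distance less than $\sigma$. Then the union $X$ of the paths from $o$ to the anchors has at most $V+4\sigma$ nodes.*

*Proof.* Root $X$ at $o$, and let $v_1<\dots<v_N$ be its leaves. Each $v_i$ is the anchor of some $k_i\in G$. For $i\ge2$, let $e_i\ge1$ be the distance from $v_i$ to the lowest common ancestor of $v_{i-1}$ and $v_i$. Adding the paths from left to right shows that
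$$|X|\le\sigma+\sum_{i\ge2}e_i .$$

Fix $i\ge2$, and let $w$ be the right child of that common ancestor. It is the ancestor of $v_i$ at distance $e_i-1$. Since $e_i<\sigma\le r_{k_i}$, inequality (4) fails there:
$$\lambda_{k_i}>A(w)+7e_i .$$

The interval $T_{k_{i-1}}$ lies in $\operatorname{span}(v_{i-1})$, which precedes $\operatorname{span}(w)$. Also,
$$\operatorname{dist}(v_{i-1},w)=\operatorname{dep}(v_{i-1})-\operatorname{dep}(v_i)+e_i+1 .$$
Substituting (A5) and using $4e_i-3\ge e_i$, we obtain
$$\lambda_{k_i}-3\operatorname{dep}(v_i)>\lambda_{k_{i-1}}-3\operatorname{dep}(v_{i-1})+e_i .$$
These inequalities telescope to $\sum_{i\ge2}e_i\le V+3\sigma$. ∎

**Lemma 7.** *In each block:*

*(a) the intervals $I_k$ of the free demands have load at most $7V_0+25D$;*

*(b) the intervals $I_k$ of a short group of scale $\sigma$ have load at most $186\sigma$;*

*(c) the intervals $T_k$ of a tall group of scale $\sigma$ have load at most $51\sigma$.*

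*Proof.* (a) Apply Lemma 6 at the root with $\sigma=D$ and $V=V_0$. Then apply Lemma 5 with $\eta=D$.

(b) Let $o$ be the root of the cell. A short demand has $\sigma\le r_k<2\sigma$, so the node $w$ in (4) is an ancestor of $o$. By (A3) and (A4),
$$A(o)-3\sigma\le\lambda_k\le A(w)+7r_k\le A(o)+10r_k\le A(o)+20\sigma .$$
In particular, $A(o)$ is finite if the group is nonempty, and the spread is at most $23\sigma$. Lemma 6 gives $|X|\le27\sigma$. Lemma 5 with $\eta=\sigma$ bounds the load by $23\sigma+\sigma+162\sigma=186\sigma$.

(c) Let $y$ be the depth of the root of the cell. Every demand of the group has $y\in I_k$, because $h_k\ge\sigma$. Fix a slot $t$ and let $v_c$ denote its ancestor at depth $c$. Consider the integer interval
$$J=[\,y-2\sigma,\ y+\sigma-1\,]\cap[\,0,\operatorname{dep}(t)\,],$$
which has at most $3\sigma$ elements. If a demand $k$ of the group covers $t$, then both its anchor and its node in (4) have the form $v_c$ with $c\in J$, since $r_k<2\sigma$.

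Put $f(c)=A(v_c)-7c$. Partition $J$ into consecutive runs, starting a run at the first element and whenever $f$ exceeds all its earlier values on $J$. Consider a run $[c_0,c_0+\nu)$ and a demand $k$ of the group that covers $t$ and has anchor depth $\delta$ in this run. Its node in (4) has depth $c=\delta-r_k+1\le\delta$, so $f(c)\le f(c_0)$. Therefore
$$\lambda_k\le f(c)+7(\delta+1)\le f(c_0)+7(\delta+1)\le A(v_{c_0})+7\nu .$$
In particular, $A(v_{c_0})$ is finite. By (A3) and (A4), we also have $\lambda_k\ge A(v_{c_0})-3\nu$.

These demands thus have spread at most $10\nu$. Their anchors lie on a path of $\nu$ nodes, and all their intervals $I_k$ contain $\max\{c_0,y\}$. Lemma 5 with $\eta=\nu$ bounds their number by $17\nu$. Summing over the runs gives $17|J|\le51\sigma$. ∎

### D. Proof of Theorem 2

*Proof.* We give two distributions on chronological inputs with real demands. On each, every deterministic algorithm has expected utility at most 1. By averaging, no randomized algorithm has ratio above $1/\mathbb E[\mathrm{OPT}]$.

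**Constant capacity.** Let $m=2^{\lfloor\log T\rfloor}$ and $C_t=1$ for all $t$. The procedure $E(J,u)$ presents a demand of magnitude 1 and utility $u$ on $J$, and then stops with probability $1/2$. Otherwise it continues as follows.

- If $|J|>1$, it calls $E(\cdot,u)$ on the left half of $J$ and then on the right half.
- If $|J|=1$ and $2u\le R$, it calls $E(J,2u)$.
- In the remaining case it stops.

The input is generated by $E(\mathcal T,1)$. It is chronological and satisfies NBA.

Given any history, an algorithm earns at most $u$ in expectation during a call $E(J,u)$. Accepting the first demand blocks the rest of the call, and rejecting it yields at most $\frac12\cdot2u$ by induction.

Let $K=\lfloor\log T\rfloor+\lfloor\log R\rfloor$. At each recursion depth $0,\dots,K$, the demands presented have expected total utility 1. Call a demand *terminal* if its call makes no further call. The intervals of the terminal demands partition $\mathcal T$, and their expected total utility is $1+K/2$. Hence $\mathbb E[\mathrm{OPT}]=\Omega(\log2TR)$.

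**Increasing capacity.** Let
$$\nu=\lfloor\log R\rfloor+1,\qquad m=\min\{T,\ 1+\lfloor(\log\Gamma)/\nu\rfloor\},\qquad C_t=2^{\nu(t-1)} .$$
For $t=1,\dots,m$, present $\nu$ demands of magnitude $C_t$ on $[t,m]$, with utilities $C_t,2C_t,\dots,2^{\nu-1}C_t$. End the input with probability $1/2$ after each demand. The densities lie in $[1,R]$, and (2) holds because $C_m\le\Gamma$.

Each demand fills its first slot, which all earlier demands also cover. So at most one demand can be accepted. The utilities are $1,2,4,\dots,2^{m\nu-1}$, and the same induction bounds the algorithm's expected utility by 1. The optimum takes the last demand presented, so
$$\mathbb E[\mathrm{OPT}]=\frac{m\nu+1}2=\Omega\big(\min\{T\log2R,\ \log\Gamma\}\big).$$

Since $\Lambda\le\log(2TR)+\min\{T\log2R,\log\Gamma\}$, one of the two distributions has $\mathbb E[\mathrm{OPT}]=\Omega(\Lambda)$. ∎

### E. Proof of Theorem 3

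*Proof.* **Algorithm.** Treat the small demands as before, using (C3) in place of $\mathtt{FF}$. They need $O(\log2TR)$ colors. By (B1) and Lemma 1, the filter loses a factor $O(\sec\frac\theta2)$.

We group the large demands by horizontal lines that meet their rectangles, an idea also used in [9]. Put $k$ in group $(\sigma,q)$, where $\sigma$ is the power of two with $\sigma\le\beta_k-\ell_k+1<2\sigma$ and $q=\lfloor\beta_k/\sigma\rfloor$. Every rectangle of this group contains level $q\sigma$, and its utilities lie in $[2^{q\sigma-2},R2^{(q+1)\sigma}]$.

In each group, run $\mathtt{Filter}$ on the intervals $T_k$ with sizes 1, $N=T$ and $Q=R2^{\sigma+2}$. Color the retained intervals by $\mathtt{KT}$, which takes $O(\log(2TR)+\sigma)$ colors. Groups with equal $\sigma$ and equal $q\bmod3$ share a palette, since their level ranges are disjoint. Every color class is feasible by (B2). Summing over the powers of two $\sigma\le H$ gives
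$$|\mathcal K|=O\big(\log(2TR)\log H+H\big).$$
As before, we serve one color chosen uniformly at random.

The load of $F^*$ in a group is bounded by (B3), applied at level $q\sigma$. The filter therefore loses a factor $O(1)$ if $\theta\le\pi/2$, and $O(H\sec\frac\theta2)$ in general. This proves (a) and the algorithmic half of (b).

**Impossibility in (b).** If $\cos\frac\theta2\ge\frac14$, use the constant-capacity distribution of Theorem 2. Otherwise let $N=\lfloor\frac12\sec\frac\theta2\rfloor$ and modify that distribution as follows. First present $N$ demands $e^{\mathrm i\theta/2}$ of utility 1 on all of $\mathcal T$. Then run $E(\mathcal T,1)$, replacing each demand by $N$ copies of $e^{-\mathrm i\theta/2}$ with the same interval and utility.

The first $N$ demands, together with all copies of terminal demands, have apparent power $2N\cos\frac\theta2\le1$ at every slot. Thus $\mathbb E[\mathrm{OPT}]\ge N(1+K/2)$.

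An online algorithm must be feasible after every arrival, because the input may end there. It therefore accepts at most one of the first $N$ demands, and at most two later demands at any slot. Consider a call $E(J,u)$ during which at most $c$ further demands can be accepted per slot. If the algorithm accepts $c'\le c$ copies of the first demand, induction bounds its expected utility from the call by
$$c'u+\tfrac12\cdot2(c-c')u=cu .$$
Its total expected utility is therefore at most 3, and its ratio is $O(\cos\frac\theta2/\log2TR)$. ∎
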